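\documentclass[12pt]{amsart}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{times,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{question}{Question}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\xhdr}[1]{\vspace{1.5mm}\noindent{{\bf #1}}}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{Optimal Rankings and Planted Vertex Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a network is recorded by monitoring a set of core nodes, the core is a
vertex cover of the recorded graph. Benson and Kleinberg showed that if the
core is a minimal cover with at most $k$ nodes, then one can find $O(k^2)$
nodes that contain it. Their guarantee needs $k$ as an input, says nothing
about shorter lists of nodes, and reaches its sharpest form through an
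exponential-time computation.

We remove all three limitations. Given only the graph, we rank its nodes in
polynomial time so that, for every $j$, the first $(j-s+2)s\le (j+2)^2/4$ nodes
include at least $\min(j,|C|)$ nodes of every minimal cover $C$. Here
$s=\min(j,k^*)$, and $k^*$ is the minimum cover size. This length is exactly
optimal for all $j$ and $k^*$. For hypergraphs of any fixed rank $r$ we obtain
the length $O((j-s+1)sj^{r-2})$, with an explicit leading term that is optimal
as $j-k^*\to\infty$. In particular, we determine the largest possible union of
the minimal hitting sets of size at most $k$ up to a factor
$1+O(1/(k-k^*+1))$.
\end{abstract}

\maketitle

\section{Unlabeled cores, node rankings, and worst-case recovery}

A network dataset often contains only the interactions that touch a monitored
set of nodes, such as the owners of a collection of email inboxes. The
monitored nodes form the \emph{core}, and their other contacts form the
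\emph{fringe}. Every recorded edge meets the core, so the core is a vertex
cover. If the labels are lost, then recovering them means finding a particular
vertex cover that has been planted in an otherwise arbitrary graph.

Benson and Kleinberg~\cite{BK} introduced this problem and proved a worst-case
guarantee for it. If the core $C$ is a minimal cover with at most $k$ nodes,
then one can find a set of $O(k^2)$ nodes that contains
$C$~\cite[Theorem 1]{BK}. Their set is the union $U(k)$ of all minimal covers
of size at most $k$. Damaschke~\cite{Dam} had shown that $U(k)$ has at most
$k^2/4+O(k)$ nodes, and Damaschke and Molokov~\cite{DM} had proved the tight
bound $(k-k^*+2)k^*$, where $k^*$ is the size of a minimum cover. The known
algorithms for $U(k)$ take time exponential in $k$, and the polynomial-time
degree argument in~\cite{BK} gives a quadratic superset with a worse constant.

The exponent $2$ cannot be lowered. However, containment is only one of the
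things that an analyst needs. She may not know $k$, and she may be able to
inspect far fewer than $k^2$ nodes. Indeed, the heuristics tested in~\cite{BK}
are not told $k$. They output a \emph{ranking} of the nodes, and they are judged
by how many core nodes appear near its top. The containment theorem gives no
guarantee of this kind.

\xhdr{Optimal rankings.}
We determine the best worst-case guarantee that a ranking can have, and we
attain it in polynomial time (Theorem~\ref{thm:graph}). In our ranking, the
$j$th node of any minimal cover appears within the first
\[
2j \ \text{ positions if } j\le k^*, \qquad
(j-k^*+2)k^* \ \text{ positions if } j\ge k^*.
\]
Both numbers are at most $(j+2)^2/4$. The case $j=|C|$ is the containment
theorem with the exact bound of Damaschke and Molokov, now obtained efficiently
and with no knowledge of $k$ or $k^*$. The other values of $j$ give the optimal
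trade-off between the length of a list and the number of core nodes on it.

We build the ranking from the bottom up, by repeatedly deleting a node from a
set with a small neighborhood. The exchange argument behind this choice is the
one used for crown reductions and expansions in
kernelization~\cite{CC,Tho}. The closest algorithmic work is that of Carbonnel
and Hebrard~\cite{CH}, whose ``loss-less'' kernels retain information about the
covers within a prescribed distance of the minimum size. In our setting that
distance is unknown, and one ordering has to serve every value of it. For a
single $j\le k^*$, the existence of a suitable set of $2j$ nodes follows from a
theorem of Erd\H{o}s and Gallai~\cite{EG}.

\xhdr{Group interactions.}
Amburg, Kleinberg, and Benson~\cite{AKB} extended the containment theorem to
hypergraphs with edges of size at most $r$, where $|U(k)|=\Theta(k^r)$ in the
worst case. Damaschke and Molokov~\cite{DM} left the precise worst-case size
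open for $r\ge3$. As a function of $k$ alone, its leading constant follows from
the recent asymptotic solution of Tuza's set-pair problem~\cite{Tuza} by
Iarovikova, Kupavskii, Liu, Lobatskii, and Shubin~\cite{IKLLS}; that result
gives no efficient algorithm. Less was known about the dependence on $k^*$.
When $k=k^*$, the bound $O(k^{r-1})$ follows from the work of Gy\'arf\'as,
Lehel, and Tuza~\cite{GLT} on critical hypergraphs. When $r=3$, there is a
bound $\frac14k^*(k^2-(k^*)^2+2k^*x)+o(k^3)$ with an auxiliary parameter
$x\le k^*$ (\cite[Theorem 18]{DM}, as quoted in~\cite{AKB}).

Our second result is a polynomial-time ranking for every fixed $r$
(Theorem~\ref{thm:hyper}). It places all of $U(k)$ within the first
\[
O\big((k-k^*+1)\,k^*\,k^{r-2}\big)
\]
positions, and it again has a guarantee for every shorter prefix. This order of
growth is optimal for all $k\ge k^*$, and our leading term is optimal whenever
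$k-k^*\to\infty$. To our knowledge, this sharp two-parameter bound is new even
as a statement about the size of $U(k)$. The proof combines Blokhuis's
polynomial encoding of set pairs~\cite{Blo} with a comparison of dimensions
across degrees, in the manner of Scott and Wilmer~\cite{SW}. The main new step
is to find a single node that is highly redundant in every degree at once.

\section{Theoretical guarantees for every prefix of a ranking}\label{sec:graph}

We set up the problem for hypergraphs, since the first lemma is needed in that
generality. A hypergraph $G=(V,E)$ has \emph{rank at most $r$} if its edges are
nonempty subsets of $V$ with at most $r$ nodes. Graphs are simple and
undirected. A \emph{cover}, or hitting set, is a set of nodes that meets every
edge, and it is \emph{minimal} if no proper subset is a cover. We write
$k^*(G)$ for the minimum size of a cover and $U_G(k)$ for the union of the
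minimal covers of size at most $k$. We omit $G$ when it is the input, which we
assume has at least one edge. The induced hypergraph $G[D]$ has node set $D$
and all edges of $G$ that lie inside $D$.

A node $v$ of a cover $C$ is \emph{essential} if $C-\{v\}$ is not a cover, that
is, if some edge meets $C$ only in $v$. Such a node belongs to every minimal
cover inside $C$. This gives the following fact, which
is~\cite[Proposition 1]{BK} for graphs.

\begin{observation}\label{obs:essential}
Every essential node of a cover $C$ lies in $U(|C|)$.
\end{observation}

Call a set $D\subseteq V$ \emph{$j$-sufficient} if
\[
|C\cap D|\ge\min(j,|C|)\quad\text{for every minimal cover } C.
\]
A $j$-sufficient set contains $U(j)$, and it also captures $j$ nodes of every
larger minimal cover. Its supersets are $j$-sufficient as well.

\begin{question}\label{q:rank}
How small can a $j$-sufficient set be? Can we find such sets for all $j$
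efficiently, as prefixes of one ranking?
\end{question}

Throughout, a prefix of length greater than $|V|$ means all of $V$.

\subsection{Ranking by repeated deletion}

We first reduce Question~\ref{q:rank} to the choice of the last node in the
ranking. Let $f(j,s)$ be defined for $1\le s\le j$. An \emph{$f$-rule} for
graphs, or for hypergraphs of rank at most $r$, selects from each nonempty $H$
in that class a node $v$ such that, for every $j$,
\begin{equation}\label{eq:rule}
v\in U_H(j)\quad\Longrightarrow\quad |V(H)|\le f(j,k^*(H)).
\end{equation}
Note that $v\in U_H(j)$ implies $1\le k^*(H)\le j$. The rule is given neither
$j$ nor $k^*(H)$.

A rule produces a ranking $v_1,\dots,v_n$ of $V$ as follows. Start with
$D_n=V$. For $i=n,\dots,1$, let $v_i$ be the node selected from $G[D_i]$, and
put $D_{i-1}=D_i-\{v_i\}$.

\begin{lemma}\label{lem:peel}
In the ranking produced by an $f$-rule, the first $f(j,\min(j,k^*))$ nodes form
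a $j$-sufficient set for every $j\ge1$.
\end{lemma}

\begin{proof}
Write $G_i=G[D_i]$. Let $m$ be the largest index with $v_m\in U_{G_m}(j)$, or
$m=0$ if there is none. We claim that for $m\le i\le n$, every cover of $G_i$
with fewer than $j$ nodes is a cover of $G$. This is clear for $i=n$. Suppose
it holds for some $i>m$, and let $T$ be a cover of $G_{i-1}$ with $|T|<j$. Then
$T\cup\{v_i\}$ is a cover of $G_i$ of size at most $j$. Since
$v_i\notin U_{G_i}(j)$, Observation~\ref{obs:essential} shows that $v_i$ is not
essential in it. So $T$ covers $G_i$, and hence $G$. This proves the claim. As
the empty set does not cover $G$, we also get $m\ge1$.

Let $C$ be a minimal cover of $G$. The set $C\cap D_m$ covers $G_m$. If it has
fewer than $j$ nodes, then it covers $G$, and so it equals $C$. Thus $D_m$ is
$j$-sufficient.

The claim gives $k^*(G_m)\ge\min(j,k^*)$. On the other hand, $k^*(G_m)\le k^*$
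because $G_m$ is induced, and $k^*(G_m)\le j$ because $U_{G_m}(j)$ is nonempty.
So $k^*(G_m)=\min(j,k^*)$, and \eqref{eq:rule} gives $m\le f(j,\min(j,k^*))$.
\end{proof}

\subsection{Finding an optimal ranking in a graph}

For a set $A$ of nodes in a graph $H$, let $N(A)$ be the set of nodes with a
neighbor in $A$; it may intersect $A$. Our rule is the following.
\begin{quote}
If $H$ has an isolated node, select it. Otherwise, find a nonempty set $A$ that
maximizes $|A|/|N(A)|$, and select any node of $A$.
\end{quote}
Finding $A$ is essentially the computation of the binding number~\cite{Cun}.
For fixed $\lambda>0$, one minimum cut maximizes $|A|-\lambda|N(A)|$. The
optimal ratio is a fraction whose numerator and denominator are at most
$|V(H)|$, so a binary search over these fractions finds $A$.

\begin{lemma}\label{lem:graphrule}
This rule is an $f$-rule for graphs with $f(j,s)=(j-s+2)s$.
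\end{lemma}

\begin{proof}
An isolated node lies in no minimal cover, so assume that $H$ has none. Let
$n=|V(H)|$, $s=k^*(H)$, and $\lambda=|A|/|N(A)|$. Suppose the selected node $v$
lies in a minimal cover $C$ with $|C|\le j$. The $n-s$ nodes outside a minimum
cover have at most $s$ neighbors in total, so $n\le(\lambda+1)s$. It therefore
suffices to show that $\lambda\le j-s+1$. Since $j\ge s$, we may assume
$\lambda>1$.

First we show that $x=|A\cap N(A)|$ is zero. The set $I=A-N(A)$ is nonempty
because $\lambda>1$, and $\emptyset\ne N(I)\subseteq N(A)-A$. If $x>0$, then
\[
\frac{|I|}{|N(I)|}\ge\frac{|A|-x}{|N(A)|-x}>\lambda,
\]
contrary to the choice of $A$.

Now let $W=N(A)-C$. This set is nonempty because $v$ is essential in $C$. All
neighbors of $A-C$ lie in $N(A)\cap C$, so $|A-C|\le\lambda(|N(A)|-|W|)$, or
equivalently $|A\cap C|\ge\lambda|W|$. The set $(C-A)\cup W$ contains $N(A)$,
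so it meets the edges that touch $A$, and $C-A$ meets all other edges. Hence
\[
s\le |C|-|A\cap C|+|W|\le j-(\lambda-1)|W|\le j-\lambda+1. \qedhere
\]
\end{proof}

The two lemmas answer Question~\ref{q:rank} for graphs.

\begin{theorem}\label{thm:graph}
There is a deterministic polynomial-time algorithm that, given only a graph,
ranks its nodes so that for every $j\ge1$ the first
\[
(j-s+2)s\le\left\lfloor (j+2)^2/4\right\rfloor,\qquad s=\min(j,k^*),
\]
nodes form a $j$-sufficient set. For all $j,k^*\ge1$, there is a graph with
minimum cover size $k^*$ in which no set of fewer than $(j-s+2)s$ nodes is
$j$-sufficient.
\end{theorem}

\begin{proof}
The first statement follows from Lemmas~\ref{lem:peel}
and~\ref{lem:graphrule}.

For the second, suppose that $j\ge k^*$. We use the familiar example of $k^*$
disjoint stars, each with $j-k^*+1$ leaves. The centers form a minimum cover,
and replacing any one center by its leaves gives a minimal cover of size $j$.
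So $U(j)$ consists of all $(j-k^*+2)k^*$ nodes.

If $j<k^*$, take $k^*$ disjoint edges. A set $D$ with fewer than $2j$ nodes
contains at most $j-1$ whole edges. Choose one endpoint of each edge, outside
$D$ whenever possible. This minimal cover has at most $j-1$ nodes in $D$.
\end{proof}

Thus, given a bound $k$ on the size of a minimal planted cover, we can find
$\lfloor(k+2)^2/4\rfloor$ nodes that contain it in polynomial time. No algorithm
can guarantee fewer, whatever its running time. With no information about the
size of the cover $C$, the first $m$ nodes include at least
$\min(|C|,\lfloor2\sqrt m\rfloor-2)$ of its nodes.

\subsection{Non-minimal covers and known core structure}

The same ranking is useful when the core has redundant nodes.

\begin{corollary}\label{cor:nonminimal}
Let $C$ be any vertex cover. In the ranking of Theorem~\ref{thm:graph}, the
first $2j$ nodes include at least $j$ nodes of $C$ for each $j\le k^*$, and the
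first $(|C|-k^*+2)k^*$ nodes include every node of $C$ that has a neighbor in
the fringe.
\end{corollary}

\begin{proof}
For the first statement, apply the theorem to a minimal cover inside $C$, which
has at least $k^*$ nodes. For the second, apply it with $j=|C|$ and use
Observation~\ref{obs:essential}.
\end{proof}

If $|C|\le ck^*$, the first $2k^*$ nodes therefore include a $1/c$ fraction of
$C$. The guarantee in~\cite[Corollary 1]{BK} for a set of at most $2k^*$ nodes
is $1/(2c)$. Also, if $|C|=k$ and $G[C]$ has independence number $\alpha$, then
$k^*\ge k-\alpha$, so the second prefix has length at most $(\alpha+2)k$. For a
random core of constant edge density, this is $O(k\log k)$ with high
probability. So the block model bound of~\cite{BK} is attained in polynomial
time, with an arbitrary fringe.

\subsection{Hardness of choosing a cutoff}

Even if $k$ is known, the length $(k-k^*+2)k^*$ depends on $k^*$. One might
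hope to output a set of this size directly. This is hard even approximately,
which is another reason to state the result for rankings.

\begin{proposition}\label{prop:hard}
Fix $0<\varepsilon<1$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time
algorithm, given a graph and an integer $k\ge k^*$, always outputs a set
$D\supseteq U(k)$ with $|D|\le k^{1-\varepsilon}(k-k^*+2)k^*$.
\end{proposition}

\begin{proof}
Let $H$ be a graph with $h$ nodes, and let $a$ be an integer with
$k^*(H)\le a\le h$. Put $L=(8h)^{\lceil1/\varepsilon\rceil}$. Let $G$ be the
disjoint union of $L$ copies of $H$ and $Lh$ stars with $L+1$ leaves each. Run
the algorithm on $G$ with $k=L(h+a)\ge k^*(G)$.

If $k^*(H)=a$, then $k=k^*(G)$, so
$|D|\le2k^{2-\varepsilon}\le8h^2L^{2-\varepsilon}\le hL^2$. If $k^*(H)<a$, then
$k^*(G)\le k-L$. Replacing one star center by its leaves in a minimum cover
then gives a minimal cover of size at most $k$. So $D$ contains all the leaves,
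and $|D|>hL^2$. Trying $a=h,h-1,\dots$ thus computes $k^*(H)$, which is
NP-hard.
\end{proof}

\section{Recovery guarantees for hypergraphs with planted hitting sets}

In a graph, a minimal cover of nearly minimum size is much easier to locate
than a general one. We now ask for the corresponding statement about group
interactions.

\begin{question}\label{q:hyper}
In a hypergraph of rank at most $r$, how many nodes are needed to contain a
minimal planted cover, as a function of both $k$ and $k^*$? Can an efficiently
computable ranking match this number?
\end{question}

Fix $r\ge2$. All implied constants below depend only on $r$. For $s\ge1$ and
$t\ge0$, let
\[
h_s(t)=\binom{t+r-1}{r-1}-\binom{t+r-1-s}{r-1},
\]
where $\binom{m}{r-1}=0$ for $m<r-1$. This is the number of monomials of degree
$t$ in $y_0,\dots,y_{r-1}$ that are not divisible by $y_0^s$. It is positive
and nondecreasing in $s$, and $h_s(0)=1$. Our answer will be expressed through
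\[
\Phi(j,s)=\max_{s-1\le t\le j-1}(j-t)\,h_s(t),\qquad 1\le s\le j,
\]
where $t$ ranges over the integers. With $\gamma=2^{r-1}(r-1)!$, we have
\begin{equation}\label{eq:order}
\gamma^{-1}(j-s+1)sj^{r-2}\le\Phi(j,s)\le(j-s+1)sj^{r-2}.
\end{equation}
To see this, let $t\ge s-1$. Then $h_s(t)$ is the sum of the $s$ largest of the
$t+1$ numbers $\binom{i+r-2}{r-2}$, $0\le i\le t$. Each is at most
$(t+1)^{r-2}$, which gives the upper bound. Their average is
$\binom{t+r-1}{r-1}/(t+1)\ge(t+1)^{r-2}/(r-1)!$, and taking
$t+1=\lceil(j+s)/2\rceil$ gives the lower bound.

By Lemma~\ref{lem:peel}, our task is to design a selection rule. In the next
three subsections, $H$ is a hypergraph of rank at most $r$ on the nodes
$1,\dots,n$, with $s=k^*(H)\ge1$, and $d\ge s$ is an integer to be chosen
later.

\subsection{A small skeleton}

We first set aside a small set $X$ that controls all edges with two or more
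nodes outside it. This is a standard sunflower argument, and Abu-Khzam's
hitting set kernel~\cite{Abu} begins with a similar step.

\begin{lemma}\label{lem:skeleton}
Given $H$ and $d$, we can find in polynomial time a cover $X$ of size
$O(sd^{r-2})$ with the following property. If a set $T$ of at most $d$ nodes
meets every edge inside $X$, then $T$ meets every edge that has at least two
nodes outside $X$.
\end{lemma}

\begin{proof}
We grow a tree of sets with root $\emptyset$. At a set $S$, greedily choose a
family $M(S)$ of edges that strictly contain $S$ and are pairwise disjoint
outside $S$. Stop when no edge can be added or when $|M(S)|=d+1$. If
$|M(S)|\le d$ and $|S|<r-2$, give $S$ a child $S\cup\{x\}$ for each node
$x\notin S$ in an edge of $M(S)$. Let $X$ be the union of all chosen edges.
Every set in the tree is a subset of $X$.

The edges of $M(\emptyset)$ are disjoint, so there are at most $s\le d$ of
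them. They therefore form a maximal matching, and $X$ is a cover. For
$1\le i\le r-2$, there are at most $rs(rd)^{i-1}$ sets at depth $i$, and each
contributes at most $r(d+1)$ nodes. Hence $|X|=O(sd^{r-2})$.

Let $e$ be an edge with at least two nodes outside $X$, and let $S$ be a
largest set in the tree that is contained in $e$. Suppose $|M(S)|\le d$. Since
$e$ could not be added to $M(S)$, it shares a node $x\notin S$ with an edge of
$M(S)$. Then $|S|+1\le|e\cap X|\le r-2$, so $S\cup\{x\}$ is in the tree, a
contradiction. Thus $|M(S)|=d+1$. The set $T$ meets all of these edges, and
they are disjoint outside $S$. So $T$ meets $S$, and hence $e$.
\end{proof}

Let $Y=V(H)-X$. For $A\subseteq Y$, define the \emph{link}
\[
\mathcal L(A)=\{\,e\cap X : e\in E(H) \text{ and } e-X=\{v\}\text{ for some }v\in A\,\}.
\]
Its members have at most $r-1$ nodes, and they are nonempty because $X$ is a
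cover.

\subsection{Measuring links by polynomials}

For a set $S$ of at most $r-1$ nodes, let $\pi(S)\in\mathbb Q^r$ list the
coefficients of $1,z,\dots,z^{r-1}$ in $\prod_{x\in S}(z-x)$. For a node $x$,
consider the linear form
\[
\ell_x=y_0+xy_1+\dots+x^{r-1}y_{r-1}.
\]
It vanishes at $\pi(S)$ exactly when $x\in S$. The form $y_0$ never vanishes at
$\pi(S)$, since the nodes are positive integers. This is the encoding behind
Blokhuis's resultant argument~\cite{Blo}.

Let $\varphi_t(S)$ be the vector of values at $\pi(S)$ of all monomials of
degree $t$. For a family $\mathcal S$ of such sets, let $\rk_t(\mathcal S)$ be
the dimension of the span of $\{\varphi_t(S):S\in\mathcal S\}$.

\begin{observation}\label{obs:rank}
If a set $T$ with $|T|\le t$ meets every member of $\mathcal S$ and is disjoint
from $S$, then $\rk_t(\mathcal S\cup\{S\})>\rk_t(\mathcal S)$.
\end{observation}

Indeed, the form $y_0^{t-|T|}\prod_{x\in T}\ell_x$ defines a linear function of
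$\varphi_t$ that vanishes for the members of $\mathcal S$ but not for $S$.

To compare different degrees, we use the normalized matching property of the
divisors of a number, which we state for monomials.

\begin{lemma}[{\cite{And68}; see also \cite[Chapter 4]{And87}}]\label{lem:nmp}
Let $M$ be a monomial of degree at least $t+1$, and let $N_i$ be the number of
its divisors of degree $i$. If $\mathcal A$ is a set of divisors of degree
$t+1$, and $\partial\mathcal A$ is the set of monomials of degree $t$ that
divide a member of $\mathcal A$, then
$|\partial\mathcal A|/N_t\ge|\mathcal A|/N_{t+1}$.
\end{lemma}

We transfer this inequality to ranks through leading monomials, as Scott and
Wilmer~\cite{SW} do in the exterior algebra.

\begin{lemma}\label{lem:monotone}
If a set $Z$ of $s$ nodes meets every member of $\mathcal S$, then
$\rk_t(\mathcal S)/h_s(t)$ is nonincreasing in $t$.
\end{lemma}

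\begin{proof}
Order the monomials lexicographically, with $y_0$ the largest variable. Call a
monomial \emph{standard} if it is not the leading monomial of a homogeneous
polynomial that vanishes at $\pi(S)$ for all $S\in\mathcal S$. By Gaussian
elimination, exactly $\rk_t(\mathcal S)$ monomials of degree $t$ are standard.
Multiples of a nonstandard monomial are nonstandard, so divisors of a standard
monomial are standard.

The polynomial $\prod_{x\in Z}\ell_x$ shows that $y_0^s$ is nonstandard. Thus
the standard monomials of degrees $t$ and $t+1$ all divide
$M=y_0^{s-1}(y_1\cdots y_{r-1})^{t+1}$. This monomial has $h_s(t)$ divisors of
degree $t$ and $h_s(t+1)$ of degree $t+1$. Now apply Lemma~\ref{lem:nmp} to the
standard monomials of degree $t+1$.
\end{proof}

\subsection{Nodes that are redundant in every degree}

For $A\subseteq Y$, put $\rho_t(A)=\rk_t(\mathcal L(A))$. This takes the place
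of $|N(A)|$ in Section~\ref{sec:graph}. It is the dimension of a sum of
subspaces indexed by $A$, so it is monotone and submodular. For $\lambda>0$,
the function
\[
g(A)=|A|-\lambda\rho_t(A)
\]
is therefore supermodular. Call $A$ \emph{$(t,\lambda)$-dense} if
$g(A')\le g(A)$ for all $A'\subseteq A$.

For $P\subseteq Y$, the maximizers of $g$ among the subsets of $P$ are closed
under union. Let $K_t(P,\lambda)$ be the largest one. This set $K$ is
$(t,\lambda)$-dense. It also contains every $(t,\lambda)$-dense set
$A\subseteq P$, since $g(K\cup A)\ge g(K)+g(A)-g(K\cap A)\ge g(K)$.

The next lemma says that each node of $U_H(j)\cap Y$ has low density in some
degree.

\begin{lemma}\label{lem:expensive}
Let $j\le d$ and $v\in U_H(j)\cap Y$. There is an integer $t$ with
$s-1\le t\le j-1$ such that $\lambda\le j-t$ whenever $v$ lies in a
$(t,\lambda)$-dense set.
\end{lemma}

\begin{proof}
Let $C$ be a minimal cover with $v\in C$ and $|C|\le j$. Put $T=C\cap X$ and
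$t=\max(|T|,s-1)$. Then $s-1\le t\le j-1$. Let $K$ be a $(t,\lambda)$-dense set
containing $v$. Since $j-t\ge1$, we may assume $\lambda\ge1$.

The set $T$ meets every edge inside $X$. By Lemma~\ref{lem:skeleton}, it meets
every edge with at least two nodes in $Y$. Some edge $e$ has $e\cap C=\{v\}$.
As $T$ misses $e$, we have $e-X=\{v\}$, so $T$ misses a member of
$\mathcal L(K)$. However, $T$ meets every member of $\mathcal L(K-C)$, because
$C$ is a cover. Observation~\ref{obs:rank} and the density of $K$ now give
\[
\delta:=\rho_t(K)-\rho_t(K-C)\ge1,\qquad |K\cap C|\ge\lambda\delta.
\]
If $t=|T|$, then $j\ge|T|+|K\cap C|\ge t+\lambda$, as required.

Otherwise $t=s-1>|T|$. Start with $T'=T$. As long as $|T'|\le t$ and $T'$
misses some $S\in\mathcal L(K)$, add a node of $S$ to $T'$. When $S$ is chosen,
$T'$ meets every member of $\mathcal L(K-C)$ and every set chosen earlier. By
Observation~\ref{obs:rank}, adding $S$ to these sets increases their rank. So
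there are at most $\delta$ steps.

We claim that $C'=(C-K)\cup T'$ has at least $s$ nodes. This is clear if the
process ends with $|T'|=t+1=s$. If not, then $T'$ meets every member of
$\mathcal L(K)$, and we check that $C'$ is a cover. An edge that avoids $K$ is
met by $C-K$. An edge with at least two nodes in $Y$ is met by $T$. Any other
edge contains a member of $\mathcal L(K)$ and is met by $T'$. This proves the
claim, and so
\[
s\le|C'|\le j-\lambda\delta+\delta\le j-\lambda+1.
\]
Hence $\lambda\le j-s+1=j-t$.
\end{proof}

The degree in Lemma~\ref{lem:expensive} depends on the unknown cover, so we
need a node of high density in all degrees. In one degree alone, a rank of at
most $h_s(t)$ guarantees a density of about $|Y|/h_s(t)$.
Lemma~\ref{lem:monotone} lets us obtain this density in all degrees together.

\begin{lemma}\label{lem:simultaneous}
Suppose $\mu=|Y|-s>0$. Then some node belongs to $K_t(Y,\mu/h_s(t))$ for every
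$t=0,\dots,d-1$.
\end{lemma}

\begin{proof}
Let $Z$ be a minimum cover and $P_0=Y-Z$. Then $|P_0|\ge\mu$, and $Z$ meets
every member of $\mathcal L(P_0)$. Define
\[
P_{t+1}=K_t(P_t,\mu/h_s(t)),\qquad a_t=\rho_t(P_t)/h_s(t).
\]
The sets $P_t$ are nested. Each $P_{t+1}$ is $(t,\mu/h_s(t))$-dense, so it lies
in $K_t(Y,\mu/h_s(t))$. It remains to show that $P_d$ is nonempty. We have
\[
|P_t|-|P_{t+1}|\le\frac{\mu}{h_s(t)}\big(\rho_t(P_t)-\rho_t(P_{t+1})\big)
\le\mu(a_t-a_{t+1}).
\]
The first inequality holds because $P_{t+1}$ is a maximizer. It is strict
unless $P_{t+1}=P_t$, because $P_{t+1}$ is the largest maximizer. The second
inequality is Lemma~\ref{lem:monotone} for $\mathcal L(P_{t+1})$. If $P_d$ were
empty, then some step would be strict, and summing over $t<d$ would give
$|P_0|<\mu a_0$. But $a_0\le1$, since the vectors $\varphi_0$ have one
coordinate. This contradicts $|P_0|\ge\mu$.
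\end{proof}

\subsection{The ranking algorithm and its optimality}

We can now state the rule. It must choose $d$ without knowing $j$, and it must
use Lemma~\ref{lem:simultaneous} without knowing $s$. If $H$ has no edges, it
selects any node. Otherwise it proceeds as follows.
\begin{enumerate}
\item Find a maximal matching, with $\nu$ edges, so that $\nu\le s\le r\nu$.
Let $d$ be the least integer with $d\ge2r\nu$ and $\nu d^{r-1}\ge2\gamma n$.
\item Compute $X$ by Lemma~\ref{lem:skeleton}, and put $Y=V(H)-X$.
\item For $\sigma=1,\dots,|Y|-1$, compute
\[
Q_\sigma=\bigcap_{t=0}^{d-1}K_t\Big(Y,\frac{|Y|-\sigma}{h_\sigma(t)}\Big).
\]
Select a node of the first nonempty $Q_\sigma$. If there is none, select any
node.
\end{enumerate}

\begin{lemma}\label{lem:hyperrule}
This rule runs in polynomial time, and it is an $f$-rule with
$f(j,s)=\Phi(j,s)+O(sj^{r-2})$.
\end{lemma}

\begin{proof}
We have $d=O(n)$. For $t<d$, the vectors $\varphi_t(S)$ have $O(d^{r-1})$
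integer entries of $O(d\log(n+1))$ bits, so $\rho_t$ can be evaluated in
polynomial time. A rational submodular function with such an evaluation
procedure can be minimized in polynomial time~\cite{GLS}. A node lies in
$K_t(Y,\lambda)$ exactly when forcing it into the set leaves the maximum of $g$
unchanged. So every $Q_\sigma$ can be computed in polynomial time.

Suppose the selected node $v$ lies in $U_H(j)$. Then $H$ has an edge and
$j\ge s$. If $j>d$, then $j\ge2s$, and \eqref{eq:order} gives
\[
\Phi(j,s)\ge\frac{sj^{r-1}}{2\gamma}\ge\frac{\nu d^{r-1}}{2\gamma}\ge n.
\]

So let $j\le d$. We claim that $|Y|\le\Phi(j,s)+s$, and we may assume $|Y|>s$.
By Lemma~\ref{lem:simultaneous}, $Q_s$ is nonempty. Hence $v\in Q_\sigma$ for
some $\sigma\le s$. For the degree $t$ given by Lemma~\ref{lem:expensive},
\[
\frac{|Y|-s}{h_s(t)}\le\frac{|Y|-\sigma}{h_\sigma(t)}\le j-t,
\]
which proves the claim. Adding $|X|$, we obtain
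\begin{equation}\label{eq:almost}
n\le\Phi(j,s)+O(sd^{r-2}).
\end{equation}

It remains to show that $d=O(j)$. This is clear if $d=2r\nu$, since
$\nu\le s\le j$. Otherwise, the minimality of $d$ gives
$\nu(d-1)^{r-1}<2\gamma n$. From \eqref{eq:order} and \eqref{eq:almost}, with
$j\le d$ and $s\le r\nu$, we get $n=O(\nu jd^{r-2})$. Since $d-1\ge d/2$, it
follows that $d=O(j)$.
\end{proof}

This leads to our answer to Question~\ref{q:hyper}.

\begin{theorem}\label{thm:hyper}
Fix $r\ge2$. There is a deterministic polynomial-time algorithm that, given
only a hypergraph of rank at most $r$, ranks its nodes so that for every
$j\ge1$ the first
\[
\Phi(j,s)+O(sj^{r-2})=\Big(1+O\Big(\frac1{j-s+1}\Big)\Big)\Phi(j,s),
\qquad s=\min(j,k^*),
\]
nodes form a $j$-sufficient set. For all $j\ge k^*\ge1$, there is an
$r$-uniform hypergraph with minimum cover size $k^*$ and
$|U(j)|\ge\Phi(j,k^*)$.
\end{theorem}

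\begin{proof}
The first statement follows from Lemmas~\ref{lem:peel}
and~\ref{lem:hyperrule} and from \eqref{eq:order}.

For the second, we adapt Tuza's set-pair construction~\cite{Tuza} so as to
control the minimum cover size. Write $s=k^*$, and let $t$ attain the maximum
in $\Phi(j,s)$. Take a set $R$ of $t+r-1$ nodes and a subset $Z\subseteq R$ of
size $s$. Exactly $h_s(t)$ subsets $B\subseteq R$ of size $r-1$ meet $Z$. For
each such $B$, create a set $F_B$ of $j-t$ new nodes and the edges $B\cup\{v\}$
for $v\in F_B$.

The set $Z$ is a cover. In any cover, a node of $F_B$ can be replaced by a node
of $B$, so some minimum cover lies in $R$. A subset of $R$ with fewer than $s$
nodes omits a node of $Z$, and it omits at least $t+r-s\ge r-1$ nodes of $R$ in
all. It therefore misses one of the sets $B$. So the minimum cover size is $s$.

For each $B$, the set $(R-B)\cup F_B$ is a cover of size $j$ in which every
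node of $F_B$ is essential. By Observation~\ref{obs:essential},
$|U(j)|\ge(j-t)h_s(t)=\Phi(j,s)$.
\end{proof}

Since a $k$-sufficient set contains $U(k)$, we obtain the hypergraph
counterpart of the bound $(k-k^*+2)k^*$.

\begin{corollary}\label{cor:union}
Let $k\ge k^*\ge1$. Among hypergraphs of rank at most $r$ with minimum cover
size $k^*$, the largest value of $|U(k)|$ is
\[
\Big(1+O\Big(\frac1{k-k^*+1}\Big)\Big)\Phi(k,k^*)
=\Theta\big((k-k^*+1)\,k^*\,k^{r-2}\big).
\]
\end{corollary}

\xhdr{Rank three.}
For $r=3$ and $t\ge s-1$, we have $h_s(t)=s(t+1)-\binom s2$. If $k\to\infty$
and $k^*/k\to\beta\in(0,1)$, the worst-case value of $|U(k)|/k^3$ therefore
tends to
\[
\max_{\beta\le\theta\le1}\beta(1-\theta)(\theta-\beta/2)=
\begin{cases}
\beta(2-\beta)^2/16 & \text{if }\beta\le2/3,\\
\beta^2(1-\beta)/2 & \text{if }\beta\ge2/3.
\end{cases}
\]

\xhdr{Bounds in terms of $k$ alone.}
Since $h_s(t)\le\binom{t+r-1}{r-1}$, with equality at $s=t+1$, we have
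\[
\max_s\Phi(k,s)=\max_{0\le t<k}(k-t)\binom{t+r-1}{r-1}
=\frac{(r-1)^{r-1}}{r^r\,(r-1)!}\,k^r+O(k^{r-1}).
\]
Given $k$, we can thus output in polynomial time a set of this asymptotic size
that contains every minimal cover with at most $k$ nodes, and the leading
constant is optimal. In this special case the new part is the algorithm,
because the constant itself follows from~\cite[Theorem 2]{IKLLS}. To see this,
write $U(k)$ as an irredundant union of minimal covers $C_i$ of size at most
$k$. Choose $v_i\in C_i$ lying in none of the others, and an edge $e_i$ with
$e_i\cap C_i=\{v_i\}$. The pairs $(C_i,e_i-\{v_i\})$ then form an intersecting
set-pair system whose ground set contains $U(k)$.

\section{Discussion}

The containment theorem for planted vertex covers is one point on a trade-off
between the number of nodes inspected and the number of core nodes found. For
graphs, we have determined this trade-off exactly. One polynomial-time ranking
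attains all of it, so neither knowledge of the core size nor unlimited
computation improves the worst-case containment bound. For hypergraphs, the
same approach gives the optimal order of the containment bound for all $k$ and
$k^*$, and the optimal leading term as $k-k^*$ grows.

Several questions remain for $r\ge3$. When $k-k^*$ is bounded, our skeleton is
as large as the main term, and our bounds match only up to a constant factor.
We also make no claim of optimality for $j<k^*$ in hypergraphs. Finally, our
results are theoretical. The hypergraph rule relies on submodular minimization
and is unlikely to be practical as stated. The graph rule needs only minimum
cuts and allows any choice of node within the set $A$, so it could be combined
with the degree heuristics of~\cite{BK} and tested on their datasets.

\begin{thebibliography}{99}

\bibitem{Abu} F.~N. Abu-Khzam. A kernelization algorithm for $d$-Hitting Set.
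\emph{J. Comput. System Sci.}, 76, 2010.

\bibitem{AKB} I.~Amburg, J.~Kleinberg, and A.~R. Benson. Planted hitting set
recovery in hypergraphs. arXiv:1905.05839, 2019.

\bibitem{And68} I.~Anderson. On the divisors of a number.
\emph{J. London Math. Soc.}, 43, 1968.

\bibitem{And87} I.~Anderson. \emph{Combinatorics of Finite Sets}.
Oxford University Press, 1987.

\bibitem{BK} A.~R. Benson and J.~Kleinberg. Found graph data and planted vertex
covers. arXiv:1805.01209, 2018.

\bibitem{Blo} A.~Blokhuis. Solution of an extremal problem for sets using
resultants of polynomials. \emph{Combinatorica}, 10, 1990.

\bibitem{CH} C.~Carbonnel and E.~Hebrard. On the kernelization of global
constraints. In \emph{Proceedings of IJCAI}, pages 578--584, 2017.

\bibitem{CC} M.~Chleb\'ik and J.~Chleb\'ikov\'a. Crown reductions for the
minimum weighted vertex cover problem. \emph{Discrete Appl. Math.}, 156, 2008.

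\bibitem{Cun} W.~H. Cunningham. Computing the binding number of a graph.
\emph{Discrete Appl. Math.}, 27, 1990.

\bibitem{Dam} P.~Damaschke. Parameterized enumeration, transversals, and
imperfect phylogeny reconstruction. \emph{Theoret. Comput. Sci.}, 351, 2006.

\bibitem{DM} P.~Damaschke and L.~Molokov. The union of minimal hitting sets:
Parameterized combinatorial bounds and counting.
\emph{J. Discrete Algorithms}, 7, 2009.

\bibitem{EG} P.~Erd\H{o}s and T.~Gallai. On the minimal number of vertices
representing the edges of a graph.
\emph{Publ. Math. Inst. Hungar. Acad. Sci.}, 6, 1961.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. The ellipsoid
method and its consequences in combinatorial optimization.
\emph{Combinatorica}, 1, 1981.

\bibitem{GLT} A.~Gy\'arf\'as, J.~Lehel, and Z.~Tuza. Upper bound on the order
of $\tau$-critical hypergraphs. \emph{J. Combin. Theory Ser. B}, 33, 1982.

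\bibitem{IKLLS} E.~Iarovikova, A.~Kupavskii, H.~Liu, I.~Lobatskii, and
Y.~Shubin. Ground sets of intersecting set-pair systems and maximal
intersecting families. arXiv:2611.36499, 2026.

\bibitem{SW} A.~Scott and E.~Wilmer. Combinatorics in the exterior algebra and
the Bollob\'as Two Families Theorem. arXiv:1907.06019, 2019.

\bibitem{Tho} S.~Thomass\'e. A $4k^2$ kernel for feedback vertex set.
\emph{ACM Trans. Algorithms}, 6, 2010.

\bibitem{Tuza} Z.~Tuza. Critical hypergraphs and intersecting set-pair systems.
\emph{J. Combin. Theory Ser. B}, 39:134--145, 1985.

\end{thebibliography}

\end{document}
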